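# Expansion Coding: A Sharp Threshold for the Number of Levels on an AEN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansion coding signals over the additive exponential noise (AEN) channel with a sum of independent bits weighted by powers of two. We allow arbitrary weights and biases, and ask how many independent bits must be added for the mutual information to come within $\epsilon\le 1/2$ nats of capacity. For SNR bounded away from zero, the answer has a sharp threshold at $(1+\mathrm{SNR})\,\epsilon=2-\pi^2/6$. At any fixed margin above it, the least number of levels is $\log_2\big((1+\mathrm{SNR})\epsilon^{-1/2}\log(1/\epsilon)\big)+O(1)$. At any fixed margin below it, the least number is $\Theta(\epsilon^{-1/2})$, uniformly in the SNR. Thus, at high SNR, a binary expansion with about $\frac32\log_2\mathrm{SNR}$ levels has gap $(2-\pi^2/6+o(1))/\mathrm{SNR}$, and no sum of $o(\sqrt{\mathrm{SNR}})$ independent binary levels improves this constant. At each fixed SNR, the best gap with $m$ levels is $\Theta(m^{-2})$.

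## I. Introduction

This paper determines how many independent binary levels must be superposed to approach the capacity of the AEN channel. Expansion coding [1] uses the binary digits of an exponential random variable as its levels. An exponential input is not optimal, so a gap remains however many digits are kept. One might hope to shrink the gap by adjusting the weights and biases and adding a few levels. We show that at high SNR this cannot reduce the gap by any fixed fraction.

Let $M(S,\epsilon)$ be the least number of independent binary levels whose sum achieves a gap of at most $\epsilon$ nats at SNR $S$. Let $\kappa=2-\pi^2/6\approx0.355$ and fix $\delta\in(0,\kappa)$. For $S\ge\delta$ and $0<\epsilon\le1/2$ we prove
$$
M(S,\epsilon)=\begin{cases}\log_2\dfrac{(1+S)\log(1/\epsilon)}{\sqrt\epsilon}+O(1),&(1+S)\epsilon\ge\kappa+\delta,\\[2mm] \Theta(\epsilon^{-1/2}),&(1+S)\epsilon\le\kappa-\delta,\end{cases}
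$$
with constants depending only on $\delta$. As $\epsilon$ crosses $\kappa/(1+S)$, the number of levels therefore jumps from order $\log S$ to order $\sqrt S$.

The main step is the converse below the threshold. We show that a large level that is often active forces a long descending chain of nearly unbiased levels, as in a binary expansion. Such a chain limits how fast the output density can rise at the origin, and this costs $\kappa/(1+S)$. In the absence of such levels, a Fourier argument shows that the signal energy must be spread over order $\epsilon^{-1/2}$ levels.

The capacity of the AEN channel is due to Verdú [3], and constellations for it were designed in [4], [5]. Expansion coding rests on the independence of the digits of an exponential variable [6]. The closest earlier result is that of Si et al. [2, Theorem 7]: about $\log_2S+2\log_2(1/\epsilon)$ levels give a gap of at most $5\epsilon$ nats when $S\ge1/\epsilon$. Eckford and Thomas [7] computed the mutual information of an exponential input, and expanding their formula gives the gap $(\kappa+o(1))/S$. So the value $\kappa$ is implicit in [7], and what is new here is its optimality among sums of few bits. For Gaussian noise, Abbe and Barron [8] obtain a gap $O(1/m)$ from a sum of $m$ bits. We know of no earlier AEN converse that exploits the independence of the levels.

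Several tools are borrowed. The signed measure in Section III comes from the standard quasi-Lévy representation of a Bernoulli law [9]. Lemma 2 is in the spirit of Lewis's rigidity theorem for exact factorizations of the uniform law [10]. Lemma 7 uses the majorant principle for exponential sums with positive coefficients [11], and Lemma 8 is a stratified form of compound Poisson approximation (see, e.g., [12]).

Section II sets up the model. Section III proves the structural lemmas, and Section IV uses them to obtain the main theorems. Section V discusses their scope. One construction is deferred to the Appendix.

## II. Channel Model and Background

The channel is $Y=X+N$, where $N$ is exponential with mean $1$ and independent of $X$, and the input satisfies $X\ge0$ and $\mathbb EX\le S$. Put
$$a=1+S,\qquad \alpha=1/a.$$
The capacity is $\log a$, attained when $Y$ is exponential with mean $a$ [3]. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

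An *$m$-level input*, $m\ge1$, is
$$X=\sum_{l=1}^m d_lB_l,\qquad \sum_{l=1}^m d_lp_l\le S,$$
where the *weights* $d_l$ are positive and the $B_l$ are independent Bernoulli variables with parameters $p_l\in(0,1)$. We call $v_l=p_l/(1-p_l)$ the *odds* of level $l$. The rate $I(X;Y)$ is achievable with one binary code per level and successive decoding [13]. Define the gap and the normalized gap by
$$\Delta=\log a-I(X;Y),\qquad \eta=a\Delta.$$
Then $M(S,\epsilon)$ is the least $m$ for which some $m$-level input has $\Delta\le\epsilon$.

The output density is $f(y)=e^{-y}\,\mathbb E[e^X1\{X\le y\}]$. For $y\ge0$ write
$$r(y)=ae^{\alpha y}f(y),\qquad u=\sqrt r-1,\qquad \varphi(r)=r\log r-r+1.$$
Since $I(X;Y)=h(Y)-1$,
$$\Delta=\alpha\int_0^\infty\varphi(r)e^{-\alpha y}dy+\alpha(S-\mathbb EX).\tag{1}$$
Here $(\sqrt r-1)^2\le\varphi(r)\le(r-1)^2$, so
$$\int_0^\infty u^2e^{-\alpha y}dy\le\int_0^\infty\varphi(r)e^{-\alpha y}dy\le\eta.\tag{2}$$
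Every $m$-level input has $\eta>0$, because $r(y)\to0$ as $y\to\infty$. The threshold constant arises as
$$\int_0^\infty\varphi(1-e^{-y})\,dy=1+\int_0^1\frac{(1-t)\log(1-t)}{t}\,dt=2-\frac{\pi^2}6=\kappa.\tag{3}$$
We will also use that a level with odds above $1/2$ has $p_l>1/3$, and hence weight less than $3a$.

## III. Exponential Distribution: Approximate Expansions

This section describes the levels of an input whose output is nearly exponential. For $s=\sigma+i\omega$, let $z_l=v_le^{-d_ls}$ and
$$F(s)=\sum_l\frac{d_lz_l}{1+z_l},\qquad G(s)=\frac1{s+\alpha}-\frac1{s+1},\qquad \Omega(\sigma)=\frac1{12}\sqrt{\frac\sigma\eta}.$$
The function $F$ is minus the logarithmic derivative of $\mathbb Ee^{-sX}$, and $G$ is its counterpart for the optimal input.

**Lemma 1.** *For $\alpha\le\sigma\le1/(144\eta)$,*
$$|F(\sigma)-G(\sigma)|\le12\sqrt{\eta/\sigma},\tag{4}$$
$$\int_{|\omega|\le\Omega(\sigma)}|F(\sigma+i\omega)|^2d\omega\le C/\sigma.\tag{5}$$
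*Moreover,*
$$F(\sigma)\le\frac2\sigma\ \ \text{for }0<\sigma\le\frac1{144\eta},\qquad \sum_{d_l\le x}d_lp_l\le6x\ \ \text{for }x\ge144\eta.\tag{6}$$

*Proof.* Since $r=1+2u+u^2$, we have $a\,\mathbb Ee^{-sY}=(s+\alpha)^{-1}+\Gamma(s)$, where $\Gamma=\Gamma_1+\Gamma_2$ and
$$\Gamma_1(s)=\int_0^\infty2ue^{-(s+\alpha)y}dy,\qquad \Gamma_2(s)=\int_0^\infty u^2e^{-(s+\alpha)y}dy.$$
By (2), the Cauchy–Schwarz inequality and Plancherel's theorem,
$$|\Gamma_1|\le\sqrt{\frac{2\eta}\sigma},\quad|\Gamma_1'|\le\sqrt{\frac\eta{\sigma^3}},\quad\int|\Gamma_1'|^2d\omega\le\frac{C\eta}{\sigma^2},\quad|\Gamma_2|\le\eta,\quad|\Gamma_2'|\le\frac\eta\sigma.$$
In the stated range, these give $|\Gamma|\le2\sqrt{\eta/\sigma}$ and $|\Gamma'|\le2\sqrt{\eta/\sigma^3}$. Also $\sigma\le\Omega=\Omega(\sigma)$ and $\Omega\eta\le1$.

For $|\omega|\le\Omega$ we have $|s+\alpha|\le3\Omega$, so $|(s+\alpha)\Gamma|\le1/2$. Taking logarithmic derivatives,
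$$|F-G|=\left|\frac{\Gamma+(s+\alpha)\Gamma'}{1+(s+\alpha)\Gamma}\right|\le2|\Gamma|+2|s+\alpha||\Gamma'|.$$
At $\omega=0$ this gives (4). Since $|G(s)|\le1/|s|$, the integral in (5) is at most
$$C\left(\frac1\sigma+\frac{\Omega\eta}\sigma+\frac{\Omega^2\eta}{\sigma^2}+\frac{\Omega^3\eta^2}{\sigma^2}\right)\le\frac C\sigma.$$

The first bound in (6) follows from (4) if $\sigma\ge\alpha$, and from $F(\sigma)\le\mathbb EX<a$ if $\sigma<\alpha$. For the second, take $\sigma=1/x$ and note that $z_l/(1+z_l)\ge p_l/e$ when $d_l\le x$. ∎

Let $\langle x\rangle$ be the unit mass at $x$, and write $\hat\lambda(s)=\int e^{-sx}\lambda(dx)$. To a set $\mathcal L$ of levels we attach the positive measures
$$\nu=\sum_{l\in\mathcal L}d_l\sum_{k\ge1}v_l^k\langle kd_l\rangle,\qquad \mu=2\sum_{l\in\mathcal L}d_l\sum_{k\ge1}v_l^{2k}\langle2kd_l\rangle.$$
If $|z_l|<1$ for all $l\in\mathcal L$, the identity $\frac z{1+z}=\frac z{1-z}-\frac{2z^2}{1-z^2}$ gives
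$$\sum_{l\in\mathcal L}\frac{d_lz_l}{1+z_l}=\hat\nu(s)-\hat\mu(s).\tag{7}$$
Now $G$ is the transform of a bounded density. So the atom of $\nu$ at a large weight must be cancelled by $\mu$, and only smaller levels can do this. The next lemma makes this precise.

**Lemma 2.** *For each $\theta\in[1/2,1)$ there is $K=K(\theta)$ with the following property. If an input has a level with weight $d\ge K\eta$ and odds above $1/2$, then it has a level with weight in $[d/K,2d/3]$ and odds above $\theta$.*

*Proof.* Suppose not. Then for every large $n$ there is an input, at some SNR, that has a level of weight $d\ge n\eta$ and odds above $1/2$, while all levels with weights in $[d/n,2d/3]$ have odds at most $\theta$. Let $\mathcal L=\{l:d_l\ge d/n\}$, and rescale its measures by setting $\nu_n(A)=\nu(d\cdot A)/d$ and $\mu_n(A)=\mu(d\cdot A)/d$.

Fix a real $t\ge9$ and put $\sigma=t/d$. Since $n\eta\le d<3a$, Lemma 1 applies at $\sigma$ for large $n$. If $d_l>2d/3$, then (6) gives
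$$\frac{z_l}{1+z_l}\le\frac2{\sigma d_l}\le\frac13,$$
so $z_l\le1/2$. Hence $z_l\le\theta$ for every $l\in\mathcal L$, and
$$\hat\mu_n(t)\le\hat\nu_n(t)\le\frac2{1-\theta}\cdot\frac{F(\sigma)}d\le\frac4{(1-\theta)t}.\tag{8}$$
The levels outside $\mathcal L$ contribute at most $Cd/n$ to $F(\sigma)$, by (6) with $x=144d/n$. Thus (4) and (7) give
$$\hat\nu_n(t)-\hat\mu_n(t)=\int_0^\infty e^{-tx}\big(e^{-\alpha xd}-e^{-xd}\big)\,dx+O(n^{-1/2}).$$

The function in parentheses takes values in $[0,1]$. Pass to a subsequence along which it converges weak-$*$ in $L^\infty$, and along which $\nu_n,\mu_n$ converge vaguely on $[0,\infty)$ to measures $\nu_\infty,\mu_\infty$. The bound (8) at $t=9$ permits this. It also controls the tails, so the Laplace transforms converge for every $t>9$. By uniqueness of Laplace transforms, $\nu_\infty-\mu_\infty$ has a density. Therefore $\nu_\infty$ and $\mu_\infty$ have the same atoms.

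The mass of $\mu_n$ in $[0,4/3)$ comes from levels with $d_l<2d/3$, for which $v_l^{2k}\le\theta v_l^k$. Hence
$$\mu_n(A)\le2\theta\,\nu_n(A/2)\quad\text{for }A\subset[0,4/3).$$
This inequality between measures passes to the limit. It follows that $\nu_\infty\{x\}\le2\theta\,\nu_\infty\{x/2\}$ for $0<x\le1$. Iterating and using (8),
$$\nu_\infty\{1\}\le(2\theta)^j\nu_\infty\{2^{-j}\}\le(2\theta)^je\,\hat\nu_\infty(2^j)\le\frac{4e\,\theta^j}{1-\theta}\qquad(j\ge4).$$
So $\nu_\infty\{1\}=0$. But $\nu_n\{1\}>1/2$ for every $n$, which forces $\nu_\infty\{1\}\ge1/2$. ∎

We next show that such a chain of levels cannot exist below the threshold.

**Lemma 3.** *For each $\delta\in(0,\kappa)$ there is $T=T(\delta)\ge144$ such that, in any input with $\eta\le\kappa-\delta$, every level with weight above $T\eta$ has odds at most $1/2$.*

*Proof.* Suppose not. Given $n\ge2$, let $\theta=1-1/n$ and $K=K(\theta)$. Choose an input with $\eta\le\kappa-\delta$ that has a level of odds above $1/2$ and weight at least $nK^n\eta$. Applying Lemma 2 repeatedly gives $n$ levels with odds above $\theta$ and weights in $[n\eta,3a]$, each weight at most $2/3$ of the previous one. In particular $\Delta=\eta/a\le3/n$.

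As $d$ runs over these weights, the intervals $(4d/5,6d/5)$ are disjoint and lie in $[0,4a]$. By (2), one of the weights, which we now call $d$, satisfies
$$\int_{|\xi|<n/5}u(d+\eta\xi)^2\,d\xi\le e^4/n.\tag{9}$$

Let $p$ and $v$ be the parameter and odds of this level. Let $f_0$ be $1-p$ times the output density with this level removed. Then
$$f(y)=f_0(y)+vf_0(y-d).$$
The function $e^yf_0(y)$ is nondecreasing, and $f=f_0$ on $[0,d)$. Hence, for $0<x,t<d$, we have $f(d+x)\ge e^{-(x+t)}f(d-t)+vf(x)$. Multiplying by $ae^{\alpha(d+x)}$ gives
$$r(d+x)\ge e^{-(x+t)}r(d-t)+\theta\,r(x).\tag{10}$$

Now let $n\to\infty$. By (9), along a subsequence, $r(d+\eta\xi)\to1$ for almost every real $\xi$, and $\eta\to\eta_\infty\in[0,\kappa-\delta]$. Put $x=\eta\xi$ and $t=\eta\tau$ in (10), take the limit, and then let $\tau\downarrow0$ outside a null set. This yields
$$\limsup_n r(\eta\xi)\le1-e^{-\eta_\infty\xi}\quad\text{for almost every }\xi>0.$$
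The function $\varphi$ is continuous, nonnegative, and decreasing on $[0,1]$. So (2) and Fatou's lemma give
$$1\ge\liminf_n\int_0^\infty\varphi(r(\eta\xi))e^{-\Delta\xi}d\xi\ge\int_0^\infty\varphi(1-e^{-\eta_\infty\xi})\,d\xi.$$
The last integral is infinite if $\eta_\infty=0$. Otherwise it equals $\kappa/\eta_\infty>1$ by (3). Both cases are contradictions. ∎

## IV. Modulation with $m$ Levels

Throughout this section $\delta\in(0,\kappa)$ is fixed, and
$$\Lambda(S,\epsilon)=\log_2\frac{(1+S)\log(1/\epsilon)}{\sqrt\epsilon}.$$

### A. Gaps above the threshold

We first evaluate the truncated binary expansion of [1], [2].

**Lemma 4.** *Let $S\ge2$, $0<t\le1$ and $2^mt\ge S$. The input with $d_l=2^{l-1}t$ and $p_l=1/(1+e^{d_l/S})$, $1\le l\le m$, has*
$$\Delta\le\kappa\alpha+C(t+\alpha)^2+Ce^{-2^mt/(2S)}.$$

*Proof.* Let $X'$ be the sum over all $l\ge1$. Then $\Pr\{X'=kt\}=(1-e^{-t/S})e^{-kt/S}$ for $k\ge0$, and $S-t\le\mathbb EX'\le S$. Put $\beta=1-1/S$ and $\tau=t(\lfloor y/t\rfloor+1)-y\in(0,t]$. Summing a geometric series shows that the function $r$ of $X'$ equals $UV$, where
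$$U=\frac{a(1-e^{-t/S})e^{\beta\tau}}{e^{\beta t}-1}\,e^{-y/(aS)},\qquad V=1-e^{-\beta(y+\tau)}.$$
With $\xi=t+\alpha$, we have
$$U\le1+C\xi,\qquad|U-1|\le C\xi(1+\alpha y),\qquad1-e^{-\beta y}\le V\le1.$$
Insert the identity $\varphi(UV)=U\varphi(V)+V\varphi(U)+(1-U)(1-V)$ into (1). By (3), the first term contributes at most $\alpha(1+C\xi)\kappa/\beta$. The other two contribute at most $C\xi^2$ and $C\alpha\xi$, and the unused energy contributes at most $\alpha t$. So $X'$ has gap at most $\kappa\alpha+C\xi^2$.

Finally, $X'-X$ is independent of $X$, so $I(X';X'+N)\le I(X;Y)+H(X'-X)$. It is a scaled geometric variable with ratio $q=e^{-2^mt/S}\le1/e$, and its entropy is at most $C\sqrt q$. ∎

The matching converse counts the levels needed to resolve $[0,a]$, and then those needed to reach the tail of the output.

**Lemma 5.** *If $S\ge\delta$ and $0<\epsilon\le1/2$, then $M(S,\epsilon)\ge\Lambda(S,\epsilon)-C_\delta$.*

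*Proof.* Constants here may depend on $\delta$. Take an $m$-level input with $\Delta\le\epsilon$. Then
$$m\log2\ge\sum_lH(B_l)\ge\log a-\epsilon.$$
This proves the claim for $\epsilon$ bounded below, so assume that $\epsilon$ is small and that $m\le\Lambda(S,\epsilon)$. The same inequality then shows that at most $C\log(1/\epsilon)$ levels have $p_l\le1/4$. The other levels have total weight at most $4a$. Hence, for every $x>0$,
$$\sum_{d_l\le x}d_l\le4a+Cx\log(1/\epsilon).\tag{11}$$

Let $b=1-\alpha\ge\delta/(1+\delta)$. On an open interval of length $\ell$ that contains no value of $X$, the function $\sqrt r$ is a multiple of $e^{-by/2}$. Minimizing over the multiple, the integral of $u^2$ over this interval is at least
$$\Psi(\ell)=\ell-\frac4b\tanh\frac{b\ell}4\ge c\min(\ell,\ell^3).$$
The function $\Psi$ is convex, with $\Psi(0)=0$.

Order the weights increasingly, and put $d_{m+1}=\infty$ and $t_j=d_1+\dots+d_j$. For $0\le j\le m$ and $x=\min(d_{j+1},a)$, the input takes at most $2^j$ values in $[0,x)$, including $0$. By (2) and convexity, $ea\epsilon\ge2^j\Psi(2^{-j}x)$. Therefore
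$$\min(d_{j+1},a)\le C_1\max\big\{a\epsilon,(a\epsilon4^j)^{1/3}\big\}.\tag{12}$$
Let $j_0$ be the largest integer with $C_1(a\epsilon4^{j_0})^{1/3}\le a/2$. For small $\epsilon$ we have $j_0\ge1$ and $2^{j_0}\ge ca/\sqrt\epsilon$, and the right side of (12) is at most $a/2$ for $j\le j_0$. So $m>j_0$. Moreover $t_{j_0}\le Ca$: use (11) for the weights at most $C_1a\epsilon$, and sum the geometric bound (12) for the others.

Let $j_1\le m$ be the first $j\ge j_0$ with $d_{j+1}>t_j+a$. The interval $(t_{j_1},t_{j_1}+a)$ contains no value of $X$, so (2) gives
$$a\epsilon\ge e^{-1-t_{j_1}/a}\,\Psi(a).$$
Since $\Psi(a)\ge ca$, we get $t_{j_1}\ge\frac a2\log(1/\epsilon)$ for small $\epsilon$. For $j_0\le j<j_1$ we have $t_{j+1}+a\le2(t_j+a)$. Thus $2^{m-j_0}\ge c\log(1/\epsilon)$, which proves the claim. ∎

**Theorem 6.** *If $S\ge\delta$, $0<\epsilon\le1/2$ and $(1+S)\epsilon\ge\kappa+\delta$, then*
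$$|M(S,\epsilon)-\Lambda(S,\epsilon)|\le C_\delta.$$
*When $S$ exceeds a constant depending on $\delta$, a truncated binary expansion attains the upper bound.*

*Proof.* The lower bound is Lemma 5. Since $\kappa+\delta<1$, the hypothesis gives $\epsilon-\kappa\alpha\ge\delta\epsilon$. It also gives $\alpha^2\le\alpha\epsilon/\kappa$.

In Lemma 4, let $t$ be the largest power of two below $c\sqrt{\delta\epsilon}$, and let $m$ be least with $2^mt\ge2S\log(C/(\delta\epsilon))$. For small $c$, large $C$, and $S$ large in terms of $\delta$, the two error terms total at most $\delta\epsilon$. This $m$ is at most $\Lambda(S,\epsilon)+C_\delta$.

For the remaining bounded range of $S$, the hypothesis bounds $\epsilon$ from below. Then $M(S,\epsilon)$ is bounded by Lemma 8 below, while $\Lambda(S,\epsilon)>-1$. ∎

### B. Gaps below the threshold

By Lemma 3, all large levels now have odds at most $1/2$. The measure $\mu$ is then too small to cancel the oscillations of $\hat\nu$, and this forces $\nu$ to have many small atoms.

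**Lemma 7.** *Let $S\ge\delta$ and $T\ge144$. If every level of an $m$-level input with weight above $T\eta$ has odds at most $1/2$, then $m\ge c(\delta,T)\,\Delta^{-1/2}$.*

*Proof.* Since $m\ge1$, we may assume that $\Delta$ is small in terms of $\delta$ and $T$. Let $\sigma_0=144/(T^2\eta)$. Then $\alpha\le\sigma_0\le1/(144\eta)$ and $\Omega(\sigma_0)=1/(T\eta)$.

Take $\mathcal L=\{l:d_l>T\eta\}$. By (7), $F=F_0+\hat\nu-\hat\mu$, where $F_0$ is the sum over the remaining levels. Suppose that $\alpha\le\sigma\le\sigma_0$ and $|\omega|\le\Omega(\sigma)$. Each remaining level has $|d_l\omega|\le1$, so $\operatorname{Re}z_l\ge0$ and $|1+z_l|\ge(1+|z_l|)/\sqrt2$. By (6),
$$|F_0(s)|\le\sqrt2\sum_{d_l\le T\eta}d_lp_l\le9T\eta\le9/\Omega(\sigma).$$
Together with (5) and $\Omega(\sigma)\ge\sigma$, this gives
$$\int_{|\omega|\le\Omega(\sigma)}|\hat\nu-\hat\mu|^2d\omega\le C/\sigma\qquad(\alpha\le\sigma\le\sigma_0).\tag{13}$$

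For a finite positive measure $\lambda$ on $[0,\infty)$, define
$$
\begin{aligned}
\|\lambda\|_{\sigma,\Omega}^2&=\int_{-\Omega}^\Omega|\hat\lambda(\sigma+i\omega)|^2\Big(1-\frac{|\omega|}\Omega\Big)^2d\omega\\
&=\Omega\iint e^{-\sigma(x+y)}k\big(\Omega(x-y)\big)\,\lambda(dx)\lambda(dy),
\end{aligned}\tag{14}
$$
where $k(t)=4(t-\sin t)/t^3$ and $k(0)=2/3$. The kernel $k$ is positive and decreases in $|t|$. Indeed, for $t>0$ the sign of $-k'(t)$ is that of $t-3\sin t/(2+\cos t)$. This function vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2$. It follows that the norm is monotone in $\lambda$, and that
$$\|\lambda\|_{\sigma,\rho\Omega}^2\le\rho\,\|\lambda\|_{\sigma,\Omega}^2\qquad(\rho\ge1).$$

On $\mathcal L$ we have $2v_l^{2j}\le v_l^j$ for all $j\ge1$. So $\mu$ is dominated by the image of $\nu$ under $x\mapsto2x$. Since $2\Omega(\sigma)=\sqrt2\,\Omega(2\sigma)$,
$$\|\mu\|^2_{\sigma,\Omega(\sigma)}\le\tfrac12\|\nu\|^2_{2\sigma,2\Omega(\sigma)}\le2^{-1/2}\|\nu\|^2_{2\sigma,\Omega(2\sigma)}.$$
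Put $Q(\sigma)=\sqrt\sigma\,\|\nu\|_{\sigma,\Omega(\sigma)}$. By (13) and the triangle inequality,
$$Q(\sigma)\le C+2^{-3/4}Q(2\sigma)\qquad(\alpha\le\sigma\le\sigma_0).$$
For $\sigma_0<\sigma\le2\sigma_0$ we have $|\hat\nu(s)|\le3F(\sigma_0)\le6/\sigma_0$, and hence $Q(\sigma)^2\le C\Omega(\sigma_0)/\sigma_0\le CT$. Iterating the recursion gives $Q(\alpha)^2\le CT$.

For a lower bound on $Q(\alpha)$, keep in (14) only the pairing of each level's first atom with itself. By Cauchy–Schwarz,
$$Q(\alpha)^2\ge\frac23\alpha\,\Omega(\alpha)\sum_{l\in\mathcal L}\big(d_lv_le^{-\alpha d_l}\big)^2\ge\frac1{18m\sqrt\Delta}\Big(\alpha\sum_{l\in\mathcal L}d_lv_le^{-\alpha d_l}\Big)^2.$$
By (4) and (6), the last quantity in parentheses is at least
$$\alpha\big(F(\alpha)-6T\eta\big)\ge\frac S{2(S+2)}-12\sqrt\Delta-6T\Delta\ge\frac\delta{4(\delta+2)}$$
when $\Delta$ is small. Comparing the two bounds on $Q(\alpha)$ proves the lemma. ∎

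This order is attained by an input in which every level is rarely active. The construction is in the Appendix.

**Lemma 8.** *There are absolute constants $n_0$ and $C$ such that, for every $S>0$ and every integer $n\ge\max(n_0,\sqrt{1+S})$, some input with $n-2$ levels has $\Delta\le C/n^2$.*

**Theorem 9.** *If $S\ge\delta$ and $0<(1+S)\epsilon\le\kappa-\delta$, then*
$$c_\delta\,\epsilon^{-1/2}\le M(S,\epsilon)\le C\epsilon^{-1/2}.$$

*Proof.* An input with $\Delta\le\epsilon$ has $\eta\le\kappa-\delta$, so Lemmas 3 and 7 give the lower bound. Since $1+S<1/\epsilon$, Lemma 8 applies with $n$ a large constant multiple of $\epsilon^{-1/2}$, and gives the upper bound. ∎

### C. The best gap for a given number of levels

Let $\Delta_m(S)$ be the infimum of $\Delta$ over inputs with at most $m$ levels.

**Corollary 10.**

1. *For each fixed $S>0$, $\Delta_m(S)=\Theta(m^{-2})$ as $m\to\infty$.*
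2. *Suppose that $S\to\infty$, that $m-\frac32\log_2S-\log_2\log S\to\infty$, and that $m=o(\sqrt S)$. Then $S\,\Delta_m(S)\to2-\pi^2/6$, and truncated binary expansions attain this limit.*

*Proof.* For $S\ge\delta$, Lemmas 3 and 7 give
$$\Delta_m(S)\ge\min\Big\{\frac{\kappa-\delta}{1+S},\ \frac{c_\delta}{m^2}\Big\}.$$
As $\delta$ is arbitrary, both lower bounds follow. The upper bounds follow from Lemma 8, and from Theorem 6 with $\epsilon=(\kappa+\delta)/(1+S)$. ∎

## V. Discussion

- **Time-varying weights.** Suppose that $m$ independent messages are encoded separately, that each encoder uses at most two nonnegative values at each time, and that the outputs are added. Let $x_i=(1+\mathbb EX_i)/a$, and let $\Delta_i$ be the gap of $X_i$ at SNR $\mathbb EX_i$. The average of the $x_i$ is at most $1$. So if the rate $\log a-\epsilon$ is achieved, Fano's inequality gives a time $i$ with
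$$\Delta_i+(x_i-1-\log x_i)\le\epsilon+o(1).$$
At that time $\Delta_i\le\epsilon+o(1)$ and $x_i=1+O(\sqrt\epsilon)$. Hence, for $\epsilon$ small in terms of $\delta$, the lower bounds of Theorems 6 and 9 hold for these codes under any decoder.

- **Scope.** The converses concern sums of independent binary levels. They do not restrict dependent digits or nonlinear labelings. The achievable rates assume that each stage of the decoder uses the full output, so the component channels need not be binary symmetric.

- **Open questions.** Lemmas 2 and 3 use compactness, so $c_\delta$ is not explicit. The width of the transition window around $\kappa/(1+S)$ is not determined. Neither is the leading constant in Theorem 9, nor the behavior of $q$-ary levels.

## Appendix: Proof of Lemma 8

Let $g(x)=e^{-x}-e^{-ax}$, so that $0\le g(x)\le e^{-x}\min(1,ax)$ and $\int_0^\infty g=\alpha S$. By Frullani's integral,
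$$\int_0^\infty(e^{-sx}-1)\frac{g(x)}x\,dx=\log\frac{1+\alpha s}{1+s}\qquad(\operatorname{Re}s>-1).\tag{15}$$
Thus the optimal input, divided by $a$, is compound Poisson with jump intensity $g(x)/x$. We divide the jump sizes into cells and use one level for each cell except the first and last.

**The input.** For $0\le l\le n$ let $x_l=-4\log(1-(l/n)^3)$, with $x_n=\infty$. Put $J_l=[x_l,x_{l+1})$, $h_l=x_{l+1}-x_l$ and $c_l=\int_{J_l}g$. For $1\le l\le n-2$, draw $D_l$ independently with density $g/c_l$ on $J_l$, and set
$$d_l=aD_l,\qquad p_l=c_l/D_l.$$
Sums and products below run over $1\le l\le n-2$. In this range $e^{h_l/4}\le(n-l)/(n-l-1)\le2$, and
$$x_l\ge4(l/n)^3,\qquad x_{l+1}e^{-x_l/4}\le C(l/n)^3,\qquad h_l\le Cl^2n^{-3}e^{x_l/4}.$$
So $b_l=(h_l/x_l)e^{-x_l/2}$ satisfies $b_l\le Cl^{-1}e^{-x_l/4}$, and
$$\sum b_l^2\le C,\qquad\sum b_l^2\sqrt{x_{l+1}}\le\frac Cn,\qquad\sum b_l^2h_l\le\frac C{n^2}.\tag{16}$$

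Since $a\le n^2$,
$$p_l\le b_l(ax_{l+1})^{1/3}\le Ca^{1/3}/n\le Cn^{-1/3},$$
which is less than $1$ for $n\ge n_0$. Also $x_1\le C/n^3$ and $x_{n-1}\ge4\log(n/3)$. So every draw satisfies
$$0\le\alpha(S-\mathbb EX)=c_0+c_{n-1}\le C/n^3,\tag{17}$$
and is an admissible input.

**Its transform.** Let $s=-\frac12+i\omega$, and write $\mathbb E_D$ for the average over the draw. Let $\psi_l$ be the part of the integral (15) over $J_l$. Put $Z_l=p_l(e^{-sD_l}-1)$, so that $\mathbb E_DZ_l=\psi_l$.

We have $|e^{-sx}-1|\le e^{x/2}\min(2,|s|x)$, and the $x$-derivative of $(e^{-sx}-1)/x$ has modulus at most $2|s|e^{x/2}/x$. Therefore
$$|Z_l|\le Cb_l\min(1,|s|x_{l+1}),\qquad|Z_l-\psi_l|\le Cb_l\min(1,|s|h_l).\tag{18}$$
For the two omitted cells,
$$|\psi_0|+|\psi_{n-1}|\le2ax_1+Ce^{-x_{n-1}/2}\le C/n.$$
By (15), for each draw,
$$\mathbb Ee^{-sY/a}=\frac{W(s)}{1+s},\qquad W=e^{-\psi_0-\psi_{n-1}}\prod(1+Z_l)e^{-\psi_l}.$$

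The factors in the product are independent. The $l$-th has mean $1+O(|\psi_l|^2)$ and variance $O(\mathbb E_D|Z_l-\psi_l|^2)$. Both error terms have bounded sums, by (16) and (18). Splitting the mean square error into squared bias and variance gives
$$\mathbb E_D|W-1|^2\le\frac C{n^2}+C\Big(\sum|\psi_l|^2\Big)^2+C\sum\mathbb E_D|Z_l-\psi_l|^2.\tag{19}$$

**Its gap.** On this line $|1+s|=|s|$, so Plancherel's theorem gives
$$\alpha\int_0^\infty(r-1)^2e^{-\alpha y}dy=\frac1{2\pi}\int_{-\infty}^\infty\frac{|W-1|^2}{|s|^2}\,d\omega.$$
Note that $\int|s|^{-2}d\omega=2\pi$ and $\int\min(1,|s|t)^2|s|^{-2}d\omega\le4t$. Insert (18) into (19) and integrate, applying Minkowski's inequality to the middle term. The average of the right side over the draw is then at most
$$\frac C{n^2}+C\Big(\sum b_l^2\sqrt{x_{l+1}}\Big)^2+C\sum b_l^2h_l\le\frac C{n^2},$$
by (16). Some draw meets this bound. For that draw, (1), (17) and $\varphi(r)\le(r-1)^2$ give $\Delta\le C/n^2$. ∎
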